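\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Err}{\mathrm{Err}}

\title{Stale Updates Provably Help in Private Federated Learning:\\
Long-Horizon Minimax Rates for Lipschitz Convex Losses\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous federated learning (FL) keeps the updates of slow clients. Yet methods that discard stale updates are optimal in standard models of parallel stochastic optimization. We show that under Gaussian privacy noise, discarding can lose a polynomial factor. We consider convex $S$-Lipschitz losses with a minimizer of norm at most $R$, one subgradient per client, and delays that are independent of the data. In every round, each secure sum receives isotropic Gaussian noise of total variance $\sigma^2$. Suppose that a fraction $F(h)$ of every cohort has staleness less than $h$. In high dimension, the best synchronous protocol, which holds one model at a time and may use any deadlines, has error of order $R\min_h\bigl(S\sqrt h+\sigma/F(h)\bigr)/\sqrt T$ after $T$ rounds, capped at $RS$. Once $T$ exceeds an explicit polynomial threshold, the best asynchronous protocol has error of order $R(S\sqrt{h_0}+\sigma)/\sqrt T$, where $h_0$ is the smallest $h$ with $F(h)>0$. Both rates are tight up to universal constants for every $F$. Thus only the fastest clients set the cost of delay, even when their signal is far below the noise. The two rates can be as far apart as $T^{-1/3}$ and $T^{-1/2}$. The asynchronous rate is attained by a momentum method with two secure sums.
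\end{abstract}

\section{Introduction}

A synchronous FL server has to choose a deadline. A long deadline leaves time for few model updates. A short one leaves few clients in each sum, so the noise added for differential privacy (DP) dominates. Buffered asynchronous protocols such as FedBuff~\cite{fedbuff} try to avoid this choice. They keep updating the model and accept late reports, at the price of mixing gradients from different model versions.

Yu, Song, Wang and Chitnis~\cite{yu} describe this mixing by a staleness matrix $W$ and observe that it distorts server momentum. They reweight past aggregates to approximate synchronous momentum, and they ask whether the benefits of asynchrony and momentum can be obtained together. Their experiments, with and without DP, suggest so. Their analysis bounds the deviation from an ideal momentum update and does not give an optimization rate.

Complexity theory gives reason for doubt. For noise of bounded variance, minibatching with stale gradients discarded is optimal in standard timing models~\cite{rennala,tyurin}, and synchronous methods are often nearly optimal~\cite{begunov}. For Lipschitz convex losses, the quantile bound of Attia, Gaash and Koren~\cite{attia} is also obtained by discarding. In that bound a single delay quantile controls both the number of steps and the noise, so the deadline trade-off remains. This leads to the question we study: \emph{can an asynchronous private protocol be provably faster than every synchronous one?}

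\paragraph{Contributions.}
The answer is yes for Lipschitz convex losses in high dimension, with data-independent delays and a fixed level of isotropic Gaussian noise on the secure sums.
\begin{itemize}
\item We give a momentum method that uses two different delay quantiles (Theorem~\ref{thm:upper}). Suppose that in every cohort a fraction $q>0$ has staleness below $h$, and a fraction $p$ has staleness below $\tau\ge h$. In every dimension, the error is $O\bigl(R(S\sqrt h+\sigma/p)/\sqrt T\bigr)$ plus an explicit term of order $T^{-3/4}$. The parameters $q$ and $\tau$ appear only in that last term.
\item We prove that no synchronous protocol escapes the deadline trade-off when the dimension is at least a constant times $T^5$ (Theorem~\ref{thm:sync}). The bound covers randomized protocols with adaptive deadlines. A polynomial gap remains if the protocol pays for noise only once per deadline, or if it keeps stale updates in a separate sum for each model version.
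\item We prove a lower bound for all protocols in the same range of dimensions (Theorem~\ref{thm:lower}). For every stationary delay profile, this determines the synchronous minimax rate at all horizons, and the asynchronous one beyond an explicit threshold (Corollary~\ref{cor:main}). We do not determine the asynchronous rate below that threshold.
\end{itemize}

\section{Background}

We minimize $f(\theta)=\E f_k(\theta)$ over $\theta\in\R^d$, where $f_k$ is the loss of a random client. In round $s$ the server broadcasts a model $\theta_s$ to a cohort of $C$ new clients. Client $k$ computes one subgradient $g_k\in\partial f_k(\theta_s)$. If its report arrives in round $t\ge s$, its staleness is $t-s$. Let $W_{t,s}$ be the fraction of cohort $s$ that arrives in round $t$. This is the matrix of~\cite{yu} before stale updates are down-weighted.

\paragraph{Secure aggregation with differential privacy.}
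The server sees only noisy weighted sums~\cite{secagg,dpfedavg}.

\begin{definition}[Protocol]\label{def:protocol}
A protocol maintains some number $b$ of sums. In round $t=1,\dots,T$ it chooses $\theta_t$, and a weight vector $c_k\in\R^b$ with $\norm{c_k}\le1$ for each arriving client $k$. These choices may depend on $W$, on earlier observations and on private randomness. It then observes
\[
r_t=\frac1C\sum_{k\text{ arriving in round }t}c_k\,g_k^\top+\sigma\Omega_t\ \in\R^{b\times d},
\]
where $\sigma>0$ and the $\Omega_t$ have independent $\cN(0,1/d)$ entries. Its output is $\theta_{T+1}$.
\end{definition}

The aggregation rule of FedBuff is the case $b=1$, with $c_k$ a decreasing function of staleness. If $\norm{g_k}\le S$, then replacing one report by zero changes $r_t$ by at most $S/C$ in Frobenius norm. Each round is therefore a Gaussian mechanism with noise multiplier $\sigma C/(S\sqrt d)$, whatever $b$ and the weights are. Fixing $\sigma$ compares protocols under the same per-round privacy guarantee.

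\paragraph{Synchronous protocols.}
The following classes describe ways to avoid mixing model versions.

\begin{definition}\label{def:sync}
Suppose a protocol splits the rounds into consecutive \emph{phases}, possibly adaptively, and broadcasts one model throughout each phase. It is
\begin{itemize}
\item[(a)] \emph{synchronous} if only clients launched in the current phase receive nonzero weight;
\item[(b)] \emph{pooled} if it is synchronous and, in place of the $r_t$, it observes at the end of each phase the total of that phase's noise-free sums plus a single draw of $\sigma\Omega$;
\item[(c)] \emph{version-separated} if, in every round, each of the $b$ sums contains clients from only one phase, which may be an earlier one.
\end{itemize}
\end{definition}

Class (a) contains minibatch training with deadlines under any server optimizer. It also contains the discard-and-average schemes of~\cite{rennala,attia} when they are run on these sums. Class (b) relaxes Definition~\ref{def:protocol} by removing most of the noise draws.

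\section{Asynchronous FL under Privacy Noise}

We first find the best rate that is possible without mixing versions. We then give a method that beats this rate, and show that the method is optimal at long horizons.

\paragraph{Notation and assumptions.}
We write $\asymp$ for equality up to universal constant factors, and we read $\sigma/0$ as $\infty$. The letters $c_0$ and $c_1$ denote a small and a large universal positive constant.

\begin{assumption}[Losses]\label{as:loss}
The client losses are i.i.d., convex and $S$-Lipschitz on $\R^d$. Their mean $f$ has a minimizer $\theta^\star$ with $\norm{\theta^\star}\le R$.
\end{assumption}

\begin{assumption}[Data-independent delays]\label{as:delay}
The arrival schedule is fixed, and so is independent of the losses and the noise.
\end{assumption}

The Lipschitz bound plays the role of the clipping norm. Assumption~\ref{as:delay} corresponds to the random-arrival assumption of~\cite{yu}. Both assumptions hold throughout. The \emph{error} of a protocol is $\E f(\theta_{T+1})-f(\theta^\star)$.

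With $W_{t,s}=0$ unless $1\le s\le t$, define
\[
\bar F(h)=\sup_t\sum_{s=t-h+1}^{t}W_{t,s},\qquad
M(h)=\sup_{t,u}\sum_{s=u+1}^{u+h}W_{t,s},\qquad \bar F(0)=0.
\]
So $\bar F(h)$ bounds the mass of the $h$ newest versions in a buffer, and $M(h)$ bounds the mass of any $h$ consecutive versions. A schedule is \emph{stationary} if $W_{t,s}=w_{t-s}$ for a probability vector $w$. Its \emph{delay profile} is $F(h)=w_0+\dots+w_{h-1}$, and then $\bar F=F$.

\subsection{The Cost of Discarding Stale Updates}

A synchronous phase of length $h$ delivers a subgradient at one point, with noise of order $\sigma/(F(h)\sqrt h)$. Running SGD over $T/h$ such phases gives error of order $R(S\sqrt h+\sigma/F(h))/\sqrt T$. No server optimizer improves on this.

\begin{theorem}\label{thm:sync}
Fix any schedule and $d\ge c_1T^5$. Put $\varphi(h)=\bar F(h)$ for synchronous protocols, $\varphi(h)=\sqrt h\,\bar F(h)$ for pooled protocols, and $\varphi(h)=\sqrt{M(h)}$ for version-separated protocols. For every protocol in the respective class, there is an instance with identical clients on which the error is at least
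\[
c_0R\,\min\Bigl\{S,\ \frac1{\sqrt T}\min_{h\ge1}\Bigl(S\sqrt h+\frac{\sigma}{\varphi(h)}\Bigr)\Bigr\}.
\]
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The hard loss has many hidden directions, and its minimizer is aligned with their sum. A phase reveals at most one of these directions, however long it lasts. Each direction must therefore be recovered from the noise separately. A buffer that mixes versions can measure the sum of many directions at once.

\subsection{Proposed Method: Two-Buffer Momentum}

We give fast and slow clients different tasks. A \emph{fast sum} collects the earliest reports. It is very noisy, and it is used only for small steps that make successive cohorts query different points. A \emph{slow sum} collects the later reports as well, from all of these points together. Only the slow sum is added to the momentum state.

The method takes integers $h\le\tau$ and positive multiples $q,p$ of $1/C$ such that
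\begin{equation}\label{eq:quantiles}
\sum_{t=s}^{s+h-1}W_{t,s}\ge q
\quad\text{and}\quad
\sum_{t=s}^{s+\tau-1}W_{t,s}\ge p
\qquad\text{for every cohort }s\le T.
\end{equation}
Put $m=\lceil\tau/h\rceil$ and $K=\lfloor T/(3hm)\rfloor$. Time is divided into $K$ \emph{blocks}. Each block has $m$ \emph{steps} of $2h$ rounds, followed by $hm$ rounds in which the server only collects late reports. The broadcast model is constant during a step.

\paragraph{Implementation.}
We use $b=2$. All weights not listed below are zero.
\begin{itemize}
\item \emph{Fast sum.} Give weight $1/\sqrt2$ to the first $qC$ arrivals from each of the first $h$ cohorts of a step. They all arrive during that step. Add this sum over the $2h$ rounds of step $i$ and multiply by $\sqrt2/(qh)$. Call the result $\hat g_i$.
\item \emph{Slow sum.} Give weight $1/\sqrt2$ to the first $pC$ arrivals from each of the first $2hm$ cohorts of a block. They all arrive during that block. Add this sum over the $3hm$ rounds of block $j$ and multiply by $\sqrt2/(2phm)$. Call the result $\hat G_j$.
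\end{itemize}
Algorithm~\ref{alg:main} stores $O(1)$ vectors. It needs no advance knowledge of $W$ beyond~\eqref{eq:quantiles}.

\begin{algorithm}[t]
\caption{Two-buffer momentum}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} step size $\eta$, smoothing radius $a$. Set $X_0=Z_0=0$.
\FOR{blocks $j=1,\dots,K$}
\STATE $\alpha_j\gets 2/(j+1)$, \quad $x_1\gets(1-\alpha_j)X_{j-1}+\alpha_jZ_{j-1}$
\FOR{steps $i=1,\dots,m$}
\STATE Draw $u_i\sim\cN(0,(a^2/d)I)$, broadcast $x_i+u_i$ for $2h$ rounds, and obtain $\hat g_i$
\STATE $x_{i+1}\gets x_i-(2\eta j\alpha_j/m)\,\hat g_i$
\ENDFOR
\STATE Wait $hm$ rounds and obtain $\hat G_j$
\STATE $X_j\gets\frac1m\sum_{i=1}^m x_i$, \quad $Z_j\gets Z_{j-1}-\eta j\,\hat G_j$
\ENDFOR
\STATE \textbf{Output:} $X_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the schedule satisfy~\eqref{eq:quantiles}, let $T\ge6\tau$, and put $\nu=2\sigma/(q\sqrt\tau)$. With $\eta$ and $a$ as in~\eqref{eq:params}, Algorithm~\ref{alg:main} has, in every dimension, error at most
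\[
11\,RS\sqrt{\frac hT}+\frac{5R\sigma}{p\sqrt T}
+32\,R\,S^{1/2}\bigl(\nu(S+\nu)\bigr)^{1/4}\Bigl(\frac\tau T\Bigr)^{3/4}.
\]
\end{theorem}

The difficulty is that the noise of the fast sum moves the query points, and so becomes correlated with later subgradients. Cauchy--Schwarz bounds this correlation by $S\nu$, which would put $1/q$ in the leading term. For isotropic Gaussian noise we obtain the bound $S\nu\rho/a$, where $\rho$ is the distance travelled within a block (Lemma~\ref{lem:info}). Momentum makes $\rho$ small. It is of order $K^{-3/2}$, whereas a step of plain SGD has length of order $K^{-1/2}$.

\paragraph{Optimality.}
The next bound allows any number of sums and any weights.

\begin{theorem}\label{thm:lower}
Fix any schedule and $d\ge c_1T^5$. For every protocol, there is an instance with identical clients on which the error is at least
\[
c_0R\max_{1\le h\le T+1}\ \min\Bigl\{S\sqrt{\frac hT},\ \frac{\sigma h^{3/2}}{\bar F(h-1)\,T^2}\Bigr\}.
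\]
\end{theorem}

For a given schedule, let $\Err(T)$ be the supremum over $d$ of the minimax error over all protocols. Let $\Err_{\rm sync}(T)$ be the same quantity for synchronous protocols.

\begin{corollary}[Minimax rates]\label{cor:main}
Consider any stationary schedule, with delay profile $F$. For every $T\ge1$,
\[
\Err_{\rm sync}(T)\asymp R\min\Bigl\{S,\ \frac1{\sqrt T}\min_{h\ge1}\Bigl(S\sqrt h+\frac\sigma{F(h)}\Bigr)\Bigr\}.
\]
Let $h_0=\min\{h:F(h)>0\}$, $\tau=\min\{h:F(h)\ge1/2\}$ and $\nu=2\sigma/(F(h_0)\sqrt\tau)$. Then
\[
\Err(T)\asymp\frac{R\,(S\sqrt{h_0}+\sigma)}{\sqrt T}
\qquad\text{for all }\ T\ge T_0:=\max\Bigl\{6\tau,\ \frac{\tau^3\nu(S+\nu)}{S^2h_0^2}\Bigr\}.
\]
\end{corollary}

In particular, suppose that each cohort has even one client with staleness zero. For $T\ge T_0$ the minimax error is then within a universal constant of that of a system with no delays at all.

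\section{Examples}

We take $\sigma=S$, so the noise in one round is as large as the largest possible signal. Table~\ref{tab:examples} evaluates Corollary~\ref{cor:main} on two profiles.

\begin{table}[h]
\centering
\caption{Minimax error in units of $RS/\sqrt T$, up to constants. The asynchronous column requires $T\ge T_0$.}
\label{tab:examples}
\begin{tabular}{lccc}
\toprule
Staleness & Synchronous & Asynchronous & $T_0$\\
\midrule
$0$ for a fraction $n^{-1/2}$, otherwise $n-1$ & $n^{1/2}$ & $1$ & $\asymp n^3$\\
Uniform on $\{0,\dots,n-1\}$ & $n^{1/3}$ & $1$ & $\asymp n^4$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Speed up.}
Consider the first profile and a target error $\varepsilon RS$, with $\varepsilon$ below a small constant. Synchronous protocols need $\Theta(n\varepsilon^{-2})$ rounds. By Theorem~\ref{thm:upper}, $O(\varepsilon^{-2}+n\varepsilon^{-4/3})$ rounds suffice asynchronously. At $T=6n^3$ the two minimax errors are of order $RS\,T^{-1/3}$ and $RS\,T^{-1/2}$. This example has the largest possible gap in terms of the median $\tau$: taking $h=\tau$ in the corollary shows that $\Err_{\rm sync}(T)/\Err(T)=O(\sqrt\tau)$ whenever $T\ge T_0$.

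\paragraph{Impact of pooling the noise.}
Reduce the fast fraction in the first profile to $1/n$. Theorem~\ref{thm:sync} gives error $\Omega(RS\sqrt{n/T})$ for pooled protocols when $T\ge n$. Algorithm~\ref{alg:main} pays for noise in every round and still has error $O(RS/\sqrt T)$ for $T\ge 6n^4$.

\paragraph{Impact of separating versions.}
The uniform profile has $M(h)=\min\{1,h/n\}$. Version-separated protocols therefore have error $\Omega(RS\,n^{1/4}/\sqrt T)$ for $T\ge n$, although they may keep every update. For this profile, the optimal rate requires adding different versions together before the noise is applied.

\section{Related Work}

\paragraph{Asynchronous stochastic optimization.}
For smooth losses, a bounded delay affects only a lower-order term~\cite{agarwal,arjevani}. Recent work in that setting treats acceleration under a fixed delay~\cite{dream} and momentum under data-dependent delays~\cite{dahan}. For Lipschitz losses in high dimension, delay enters the leading term~\cite{graph}. The closest upper bound we know is that of~\cite{attia}. It has order $R(S\sqrt{1+\tau_q}+\sigma)/\sqrt{qT}$, where $\tau_q$ is the $q$-quantile of the delays and each gradient carries its own noise. The synchronous rate in Corollary~\ref{cor:main} is its analogue for noise added to buffers. The optimality results in~\cite{rennala,tyurin,intermittent} use noise that is designed to hide the next useful coordinate. Isotropic Gaussian noise is not of this kind, so those results do not conflict with ours.

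\paragraph{Asynchronous and private FL.}
We take the staleness-matrix description, the staleness-dependent weights and the motivating question from~\cite{fedbuff,yu}. Our method does not try to reproduce the synchronous momentum weights, and it needs no rank or norm condition on $W$. Menart and Nikolov~\cite{menart} study the query complexity of privatized gradient oracles without delays. As in Theorem~\ref{thm:sync}, they track how much is learned about each hidden direction. Our hard functions are variants of Nemirovski's~\cite{nemirovski}.

\paragraph{Momentum and smoothing.}
The outer recursion of Algorithm~\ref{alg:main} is the usual three-sequence form of Nesterov's method~\cite{lan12}. Running subgradient steps inside it follows gradient sliding~\cite{sliding}. Randomized smoothing was combined with acceleration by Duchi, Bartlett and Wainwright~\cite{duchi}. Their bound has a factor $d^{1/4}$ in its lower-order term, whereas ours has no dependence on $d$. Lemma~\ref{lem:info} is an instance of the change-of-measure argument for adaptive bias~\cite{russo,xu}. Neu et al.~\cite{neu} also apply that argument to a Gaussian perturbation of the iterate.

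\section{Conclusion}

For Lipschitz convex losses in high dimension under Gaussian privacy noise, a synchronous protocol must trade the number of its steps against their noise. At long horizons an asynchronous momentum method avoids this trade-off. It takes steps at the pace of the fastest clients and averages noise at the rate of the whole cohort. For every stationary, data-independent delay profile, this is optimal up to a constant.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal and J.~Duchi. Distributed delayed stochastic optimization. NeurIPS, 2011.
\bibitem{arjevani} Y.~Arjevani, O.~Shamir and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
\bibitem{attia} A.~Attia, O.~Gaash and T.~Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503.
\bibitem{begunov} G.~Begunov and A.~Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
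\bibitem{secagg} K.~Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
\bibitem{dahan} T.~Dahan, R.~Reshef, S.~Goldstein and K.~Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043.
\bibitem{duchi} J.~Duchi, P.~Bartlett and M.~Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
\bibitem{dream} M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat and W.~U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.
\bibitem{lan12} G.~Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
\bibitem{sliding} G.~Lan. Gradient sliding for composite optimization. Math. Program., 2016.
\bibitem{dpfedavg} H.~B. McMahan, D.~Ramage, K.~Talwar and L.~Zhang. Learning differentially private recurrent language models. ICLR, 2018.
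\bibitem{menart} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
\bibitem{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem{neu} G.~Neu, G.~K. Dziugaite, M.~Haghifam and D.~M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.
\bibitem{fedbuff} J.~Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{tyurin} A.~Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
\bibitem{rennala} A.~Tyurin and P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
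\bibitem{intermittent} B.~Woodworth, B.~Bullins, O.~Shamir and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{yu} T.~Yu, C.~Song, J.~Wang and M.~Chitnis. Momentum approximation in asynchronous private federated learning. arXiv:2402.09247.
\end{thebibliography}

\appendix

\section{Proof of Results}\label{app:proofs}

\subsection{The Upper Bound}

Let $f_a(x)=\E f(x+u)$ with $u\sim\cN(0,(a^2/d)I)$. This function is convex and differentiable, and $f\le f_a\le f+Sa$. Since $f$ is differentiable almost everywhere, $\nabla f_a(x)=\E\nabla f(x+u)$.

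\begin{lemma}\label{lem:info}
Let $e\sim\cN(0,(\nu_0^2/d)I)$ with $\nu_0\le\nu$, and let $x_0\in\R^d$ be fixed. Let $x$ be a random vector, which may depend on $e$ in any way, with $\E\norm{x-x_0}^2\le\rho^2$. Then
\[
\bigl|\E\ip{\nabla f_a(x)}{e}\bigr|\le S\nu\rho/a.
\]
\end{lemma}

\begin{proof}
Let $Q_x=\cN(x,(a^2/d)I)$, so that $\mathrm{KL}(Q_x\,\|\,Q_{x_0})=d\norm{x-x_0}^2/(2a^2)$. For fixed values of $x$ and $e$ and any $\lambda>0$, the Donsker--Varadhan inequality gives
\[
\lambda\ip{\nabla f_a(x)}{e}=\E_{w\sim Q_x}\lambda\ip{\nabla f(w)}{e}
\le\frac{d\norm{x-x_0}^2}{2a^2}+\log\E_{w\sim Q_{x_0}}\exp\bigl(\lambda\ip{\nabla f(w)}{e}\bigr).
\]
Take expectations over $(x,e)$. The last term does not involve $x$. By Jensen's inequality, Fubini's theorem and $\norm{\nabla f}\le S$, its expectation is at most $\lambda^2S^2\nu^2/(2d)$. Hence
\[
\E\ip{\nabla f_a(x)}{e}\le\inf_{\lambda>0}\Bigl(\frac{d\rho^2}{2a^2\lambda}+\frac{\lambda S^2\nu^2}{2d}\Bigr)=\frac{S\nu\rho}{a}.
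\]
The same argument applies to $-e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\tau\le hm\le2\tau$. Since $T\ge6\tau$, it follows that $K\ge1$ and $K\ge T/(6hm)\ge T/(12\tau)$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
V=\frac{5S^2}{m}+\frac{\sigma^2}{p^2hm},\qquad
V'=V+6S\sqrt{\frac{\nu(S+\nu)}{K}},\\
\eta=\frac{R}{K^{3/2}\sqrt{V'}},\qquad
a=\eta\sqrt{8K\nu(S+\nu)}.
\end{gathered}
\end{equation}
In Steps 1--4 we fix a block $j$ and condition on the earlier blocks.

\emph{Step 1: the two estimators.} By construction,
\[
\hat g_i=g_i+\xi_i,\qquad \hat G_j=\frac1m\sum_{i=1}^mg_i'+\zeta.
\]
Here $g_i$ and $g_i'$ are the average subgradients at $x_i+u_i$ of the clients admitted to the fast and the slow sum. Both have norm at most $S$. The vectors $\xi_i$ and $\zeta$ are independent centered isotropic Gaussians, with
\[
\E\norm{\xi_i}^2=\frac{4\sigma^2}{q^2h},\qquad \E\norm\zeta^2=\frac{3\sigma^2}{2p^2hm}.
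\]
The vector $\zeta$ is also independent of all the $x_i$, $g_i$ and $g_i'$, since it is used only at the end of the block.

Let $\mathcal F_i$ be generated by the perturbations, client losses and fast noises of steps $1,\dots,i$. Then $x_i$ is $\mathcal F_{i-1}$-measurable. Put $D_i=\nabla f_a(x_i)$. Assumptions~\ref{as:loss} and~\ref{as:delay} give
\[
\E[g_i\mid\mathcal F_{i-1}]=\E[g_i'\mid\mathcal F_{i-1}]=D_i.
\]

\emph{Step 2: convexity.} Define
\[
P_i=\frac1m\sum_{l<i}g_l,\qquad e_i=\frac1m\sum_{l<i}\xi_l,\qquad
z_i=Z_{j-1}-2\eta j(P_i+e_i),\qquad A_j=\frac{j(j+1)}2.
\]
Since $\alpha_j=j/A_j$, the inner recursion says that $A_jx_i=A_{j-1}X_{j-1}+jz_i$. By convexity at $x_i$,
\[
A_jf_a(x_i)-A_{j-1}f_a(X_{j-1})-jf_a(\theta^\star)\le j\ip{D_i}{z_i-\theta^\star}.
\]
Write $\delta_j=f_a(X_j)-f_a(\theta^\star)$. Average over $i$, use $f_a(X_j)\le\frac1m\sum_if_a(x_i)$, and take expectations:
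\begin{equation}\label{eq:block}
A_j\E\delta_j-A_{j-1}\delta_{j-1}
\le j\,\E\ip{\hat G_j}{Z_{j-1}-\theta^\star}
-\frac{2\eta j^2}{m}\sum_{i=1}^m\E\ip{D_i}{P_i+e_i}.
\end{equation}
The update of $Z$ gives the identity
\begin{equation}\label{eq:z}
j\ip{\hat G_j}{Z_{j-1}-\theta^\star}
=\frac{\norm{Z_{j-1}-\theta^\star}^2-\norm{Z_j-\theta^\star}^2}{2\eta}+\frac{\eta j^2}2\norm{\hat G_j}^2.
\end{equation}

\emph{Step 3: the fast steps offset the slow step.} Let $P=P_{m+1}$. Since $P_i$ is $\mathcal F_{i-1}$-measurable, expanding $\norm P^2$ gives
\begin{equation}\label{eq:cancel}
\frac2m\sum_i\E\ip{D_i}{P_i}=\frac2m\sum_i\E\ip{g_i}{P_i}\ge\E\norm P^2-\frac{S^2}m.
\end{equation}
The vectors $g_i'-g_i$ are martingale differences of norm at most $2S$. Hence $\E\norm{\frac1m\sum_ig_i'-P}^2\le4S^2/m$, and
\begin{equation}\label{eq:slow}
\tfrac12\E\norm{\hat G_j}^2\le\E\norm P^2+\frac{4S^2}m+\frac{3\sigma^2}{4p^2hm}.
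\end{equation}

\emph{Step 4: the fast noise.} The vector $e_i$ is an isotropic Gaussian with $\E\norm{e_i}^2\le4\sigma^2/(q^2hm)\le\nu^2$. Moreover $x_i-x_1=-2\eta j\alpha_j(P_i+e_i)$, where $j\alpha_j\le2$ and $\norm{P_i}\le S$. The point $x_1$ is fixed by our conditioning. Lemma~\ref{lem:info} with $\rho=4\eta(S+\nu)$ therefore gives
\begin{equation}\label{eq:noise}
-\E\ip{D_i}{e_i}\le\frac{4\eta S\nu(S+\nu)}a.
\end{equation}

\emph{Step 5: summing over blocks.} Let $\Phi_j=A_j\delta_j+\norm{Z_j-\theta^\star}^2/(2\eta)$. Substitute \eqref{eq:z}--\eqref{eq:noise} in~\eqref{eq:block}. The terms $\E\norm P^2$ cancel, leaving
\[
\E\Phi_j-\E\Phi_{j-1}\le\eta j^2\Bigl(V+\frac{8\eta S\nu(S+\nu)}a\Bigr).
\]
We have $\Phi_0\le R^2/(2\eta)$, $A_K\ge K^2/2$ and $\sum_{j\le K}j^2\le KA_K$. Together with $f\le f_a\le f+Sa$, these give
\begin{align*}
\E f(X_K)-f(\theta^\star)
&\le Sa+\frac{R^2}{\eta K^2}+\eta KV+\frac{8\eta^2KS\nu(S+\nu)}a\\
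&\le\frac{R^2}{\eta K^2}+\eta KV'=2R\sqrt{\frac{V'}K}.
\end{align*}
Finally, the lower bounds on $K$ imply
\[
\frac{V'}K\le\frac{30S^2h}T+\frac{6\sigma^2}{p^2T}+6S\sqrt{\nu(S+\nu)}\Bigl(\frac{12\tau}T\Bigr)^{3/2}.
\]
Taking square roots term by term proves the theorem.
\end{proof}

\subsection{The Lower Bounds}

Let $v_1,\dots,v_N$ be independent $\cN(0,I/d)$ vectors, with $N\le225T$. For $0<\gamma\le S/2$ and $\Delta\ge0$, give every client the loss
\[
f(x)=\gamma\max\Bigl\{\norm x-R,\ \max_{1\le i\le N}\bigl(\ip{v_i}x-i\Delta\bigr)\Bigr\}.
\]
Call $\norm x-R$ piece $0$, and call $\ip{v_i}x-i\Delta$ piece $i$. The \emph{index} of $x$ is the smallest number of a maximizing piece. A client returns $\gamma v_i$ if the index is $i\ge1$, and $\gamma x/\norm x$ if it is $0$. We read $0/0$ as $0$. We need three lemmas.

\begin{lemma}\label{lem:hard}
Let $d\ge c_1T^5$. Suppose $f(\theta_{T+1})\ge-\gamma R/(5\sqrt N)$ with probability at least $3/4$ over the $v_i$ and the run of the protocol. Then some choice of the $v_i$ satisfies Assumption~\ref{as:loss} and gives error at least $\gamma R/(8\sqrt N)$.
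\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $|\ip{v_i}{v_l}-\mathbf 1[i=l]|\le1/(10N)$ for all $i,l$. Bernstein's inequality gives $\Pr[\mathcal G^c]\le2N^2e^{-c'd/N^2}$ for a universal $c'>0$. This is at most $1/4$ when $c_1$ is large.

On $\mathcal G$ we have $\norm{v_i}\le2$, so $f$ is $S$-Lipschitz. The point $x^\circ=-\frac R{2\sqrt N}\sum_iv_i$ satisfies $\norm{x^\circ}\le0.53R$ and $\ip{v_i}{x^\circ}\le-0.45R/\sqrt N$ for all $i$. Hence $f(x^\circ)\le-0.45\gamma R/\sqrt N$. Since $f>0$ outside the ball of radius $R$, a minimizer exists and lies in that ball.

With probability at least $1/2$, the event $\mathcal G$ holds and the excess loss is at least $\gamma R/(4\sqrt N)$. Averaging over the instances in $\mathcal G$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:posterior}
Let $Y$ be a finite list of observations $\beta_lv_{i_l}+\omega_l$. Here $\beta_l$ and $i_l$ are deterministic, and the $\omega_l\sim\cN(0,I/d)$ are independent of each other and of the $v_i$. Put $B_i=\sum_{l:i_l=i}\beta_l^2$. Let $J\subseteq\{1,\dots,N\}$ be nonempty, and suppose that $\sum_{i\in J}\min\{1,B_i\}\le\kappa^2|J|$ for some $0<\kappa\le1$. Let $x$ be a function of $Y$ and of randomness independent of $(Y,(v_i)_{i\in J})$. Then
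\[
\Pr\Bigl[\bigl|\ip{\textstyle\sum_{i\in J}v_i}{x}\bigr|>3\kappa\sqrt{|J|}\,\norm x\Bigr]\le3e^{-\kappa^2d/2}.
\]
\end{lemma}

\begin{proof}
Write $\sum_{i\in J}v_i=\bar v+v'$, where $\bar v$ is the conditional mean given $Y$. By Gaussian conditioning, $\bar v\sim\cN(0,(s/d)I)$ with $s=\sum_{i\in J}B_i/(1+B_i)\le\kappa^2|J|$. The residual $v'\sim\cN(0,((|J|-s)/d)I)$ is independent of $x$. Gaussian concentration gives
\[
\Pr\bigl[\norm{\bar v}>2\kappa\sqrt{|J|}\bigr]\le e^{-d/2},\qquad
\Pr\bigl[|\ip{v'}x|>\kappa\sqrt{|J|}\,\norm x\bigr]\le2e^{-\kappa^2d/2}.\qedhere
\]
\end{proof}

The third lemma replaces any collection of weighted sums by a single observation at full weight.

\begin{lemma}\label{lem:simulate}
Let $\alpha\in\R^b$ with $\norm\alpha\le\mu$. Let $\omega\in\R^d$ and $\Omega'\in\R^{b\times d}$ have independent $\cN(0,1/d)$ entries. Then so does
\[
\Omega=(\alpha/\mu)\,\omega^\top+(I-\alpha\alpha^\top/\mu^2)^{1/2}\,\Omega'.
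\]
Moreover, $\gamma\alpha v^\top+\sigma\Omega$ is a function of $\alpha$, $\mu$, $\Omega'$ and $y=(\gamma\mu/\sigma)v+\omega$.
\end{lemma}

\begin{proof}
The columns of $\Omega$ are independent centered Gaussians with covariance $I/d$. Also $\gamma\alpha v^\top+\sigma\Omega=\sigma(\alpha/\mu)y^\top+\sigma(I-\alpha\alpha^\top/\mu^2)^{1/2}\Omega'$.
\end{proof}

We will apply this lemma with fresh $(\omega,\Omega')$, and with $(\alpha,\mu)$ determined by the $v_i$ and the past. The conditional law of $\Omega$ is then always the same. Generating the noise in this way therefore leaves the law of the run unchanged.

The indices of the queried points depend on the $v_i$, so Lemma~\ref{lem:posterior} does not apply directly to the actual run. Both proofs deal with this by a union bound over all possible index sequences.

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Let $\Gamma=\min_{h\ge1}\max\{S\sqrt h,\sigma/\varphi(h)\}$, so $\Gamma\ge S$. Take $\gamma=S/2$, $\Delta=0$ and $N=\max\{1,\lceil225\,TS^2/\Gamma^2\rceil\}$.

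A \emph{pattern} $\pi$ consists of a partition of the $T$ rounds into phases and an index $\pi(I)\in\{0,\dots,N\}$ for each phase $I$. There are at most $(2N+2)^T$ patterns. For a phase $I$ and a round $t\le T$, let $\mu_{t,I}$ be the client mass from $I$ that may enter the observation made in round $t$:
\begin{itemize}
\item[(a)] For synchronous protocols, $\mu_{t,I}=\sum_{s\in I}W_{t,s}$ if $t\in I$, and $0$ otherwise. Each nonzero value is at most $\bar F(|I|)$.
\item[(b)] For pooled protocols, $\mu_{t,I}=\sum_{t',s\in I}W_{t',s}\le|I|\,\bar F(|I|)$ if $t=\max I$, and $0$ otherwise.
\item[(c)] For version-separated protocols, $\mu_{t,I}=\sum_{s\in I}W_{t,s}\le M(|I|)$, and $\sum_t\mu_{t,I}\le|I|$.
\end{itemize}
In all three cases,
\begin{equation}\label{eq:energy}
\sum_t\mu_{t,I}^2\le|I|\,\varphi(|I|)^2.
\end{equation}

Draw one array $(\omega_{t,s})$ of independent $\cN(0,I/d)$ vectors, shared by all patterns. For each fixed $\pi$, let $Y^\pi$ be the list of vectors
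\[
(\gamma\mu_{t,I}/\sigma)\,v_{\pi(I)}+\omega_{t,\min I}
\qquad(t\le T,\ \pi(I)\ge1).
\]
Now consider the actual run. In round $t$, the sums assigned to a phase $I$ of index $i\ge1$ carry the signal $\gamma\alpha v_i^\top$. Here $\alpha$ is $1/C$ times a sum of weight vectors, so $\norm\alpha\le\mu_{t,I}$. Generate the noise of these sums by Lemma~\ref{lem:simulate}, with $\omega=\omega_{t,\min I}$. This is possible online, because $\mu_{t,I}$ is determined when the observation is made. Every other sum is empty, or carries a signal determined by a broadcast model and the weights. Give those sums fresh noise.

Let $U$ collect this fresh noise, the matrices $\Omega'$ and the protocol's own randomness. If the run has pattern $\pi$, it can be reconstructed from $\pi$, $Y^\pi$ and $U$. So for each $\pi$ there is a function $x^\pi$ of $(Y^\pi,U)$ such that $\theta_{T+1}=x^\pi$ whenever the run has pattern $\pi$.

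Fix $\pi$, and let the $B_i$ be those of Lemma~\ref{lem:posterior} for $Y^\pi$. The function $\min\{1,\cdot\}$ is subadditive, so~\eqref{eq:energy} gives
\[
\sum_{i=1}^N\min\{1,B_i\}
\le\sum_I|I|\min\Bigl\{\frac1{|I|},\frac{S^2\varphi(|I|)^2}{\sigma^2}\Bigr\}
\le\frac{TS^2}{\Gamma^2}\le\frac N{225}.
\]
Apply Lemma~\ref{lem:posterior} with $J=\{1,\dots,N\}$ and $\kappa=1/15$, and take a union bound over $\pi$. The failure probability is at most $3(2N+2)^Te^{-d/450}\le1/4$. Outside the failure event,
\[
\max_i\ip{v_i}{\theta_{T+1}}\ge\frac1N\sum_i\ip{v_i}{\theta_{T+1}}\ge-\frac{\norm{\theta_{T+1}}}{5\sqrt N}.
\]
If $\norm{\theta_{T+1}}\le R$, this gives $f(\theta_{T+1})\ge-\gamma R/(5\sqrt N)$. Otherwise $f(\theta_{T+1})>0$. By Lemma~\ref{lem:hard}, some instance has error at least $SR/(16\sqrt N)$. This is at least a universal constant times $R\min\{S,\Gamma/\sqrt T\}$. The theorem follows, because a maximum of two terms is at least half their sum.
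\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $1\le h\le T+1$. Assign each time $t\in\{1,\dots,T+1\}$ to the \emph{epoch} $j(t)=\lceil t/h\rceil$. Set
\[
N=\Bigl\lceil\frac{T+1}h\Bigr\rceil,\quad
\Delta=\frac R{10N^{3/2}},\quad
\kappa=\frac1{150N^{3/2}},\quad
\gamma=\min\Bigl\{\frac S2,\ \frac{\kappa\sigma}{\sqrt h\,\bar F(h-1)}\Bigr\}.
\]
Let $\mu_t=\sum_{s:j(s)=j(t)}W_{t,s}$. If $t$ is not a multiple of $h$, then $\mu_t\le\bar F(h-1)$.

In round $t$, consider the reports that were launched in epoch $j(t)$ at models of index $j(t)$. They contribute $\gamma\alpha_tv_{j(t)}^\top$ to $r_t$, with $\norm{\alpha_t}\le\mu_t$. Generate $\Omega_t$ by Lemma~\ref{lem:simulate} with this $\alpha_t$, and put $y_t=(\gamma\mu_t/\sigma)v_{j(t)}+\omega_t$.

Call $\pi\in\{0,\dots,N\}^T$ \emph{admissible} if $\pi_s\le j(s)$ for all $s$. The \emph{$\pi$-run} uses the same randomness and the same construction, except that cohort $s$ answers as if its model had index $\pi_s$. Denote its models by $\theta_t^\pi$.

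Let $\pi$ be admissible and let $j=j(t)$. Then $\theta_t^\pi$ is a function of three things: the vectors $v_1,\dots,v_{j-1}$; the observations $y_{t'}$ with $t'<t$ and $j(t')=j$; and further randomness independent of these observations and of all the $v_i$. None of these $t'$ is a multiple of $h$. In the notation of Lemma~\ref{lem:posterior}, these observations therefore have
\[
B_j\le h\gamma^2\bar F(h-1)^2/\sigma^2\le\kappa^2,\qquad B_i=0\quad(i>j).
\]
Apply that lemma with $J=\{i\}$, and take a union bound. We obtain
\begin{equation}\label{eq:small}
|\ip{v_i}{\theta_t^\pi}|\le3\kappa\norm{\theta_t^\pi}
\qquad\text{for all admissible }\pi,\ t\le T+1,\ i\ge j(t).
\end{equation}
The failure probability is at most $3N(T+1)(N+1)^Te^{-\kappa^2d/2}$. Since $N\le T+1$ and $d\ge c_1T^5$, this is at most $1/4$.

Assume~\eqref{eq:small}. We show by induction that the actual model $\theta_t$ has index at most $j(t)$. If this holds before time $t$, then $\theta_t=\theta_t^\pi$ for some admissible $\pi$, so~\eqref{eq:small} applies to $\theta_t$. Let $i>j(t)$.
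\begin{itemize}
\item If $\norm{\theta_t}\le2R$, then piece $j(t)$ exceeds piece $i$ by at least $\Delta-12\kappa R>0$.
\item If $\norm{\theta_t}>2R$, then piece $0$ exceeds $\norm{\theta_t}/2$, and hence exceeds piece $i$.
\end{itemize}
This completes the induction.

In particular,~\eqref{eq:small} applies to $\theta_{T+1}$ with $i=N$. Either $\norm{\theta_{T+1}}>R$ and $f(\theta_{T+1})>0$, or
\[
f(\theta_{T+1})\ge-\gamma(3\kappa R+N\Delta)\ge-\frac{\gamma R}{5\sqrt N}.
\]
Lemma~\ref{lem:hard} gives error at least $\gamma R/(8\sqrt N)$. Substitute $N\le4T/h$ and choose the best $h$.
\end{proof}

\subsection{The Minimax Rates}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The synchronous lower bound is Theorem~\ref{thm:sync}. For the upper bound, the output $0$ has error at most $RS$. This also covers every $h>T/2$.

For $h\le T/2$ with $F(h)>0$, use $K=\lfloor T/(2h)\rfloor\ge T/(4h)$ phases of $2h$ rounds. In each phase, give weight $1$ to the clients of the first $h$ cohorts that have staleness below $h$. Add the observations over the phase and divide by $hF(h)$. The result is an unbiased subgradient with second moment at most $G^2=S^2+2\sigma^2/(hF(h)^2)$. Averaged SGD from $0$ with step size $R/(G\sqrt K)$ then has error at most
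\[
\frac{RG}{\sqrt K}\le\frac{3R}{\sqrt T}\Bigl(S\sqrt h+\frac\sigma{F(h)}\Bigr).
\]

For the asynchronous upper bound, apply Theorem~\ref{thm:upper} with $h=h_0$, $q=F(h_0)$ and $p=F(\tau)\ge1/2$. When $T\ge T_0$, its last term is at most $32RS\sqrt{h_0/T}$.

For the asynchronous lower bound, use Theorem~\ref{thm:lower} twice. The choice $h=h_0$ gives $c_0RS\sqrt{h_0/T}$, because $\bar F(h_0-1)=0$. The choice $h=T+1$ gives at least $c_0R\min\{S,\sigma/\sqrt T\}$. This equals $c_0R\sigma/\sqrt T$, because $T\ge\tau^3\nu^2/(S^2h_0^2)\ge\sigma^2/S^2$.
\end{proof}

\section{Limitations}

\paragraph{Short horizons.}
For $T<T_0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match in general. Theorem~\ref{thm:lower} shows that fast clients cannot help if their fraction is a sufficiently small inverse polynomial in $T$. We do not know the sharp threshold.

\paragraph{Losses and dimension.}
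The lower bounds use nonsmooth losses in dimension at least $c_1T^5$, and we have not optimized this exponent. We claim no separation for smooth losses or in low dimension. Clients return one subgradient, so local training is not covered. We report no experiments.

\paragraph{Protocols and privacy.}
The noise level $\sigma$ is fixed, and we do not optimize over privacy mechanisms such as noise that is correlated across rounds. The schedule is treated as public and independent of the data, so we do not protect participation times as~\cite{yu} does. Theorem~\ref{thm:sync} requires one model per phase. A protocol that sends out several models in a phase and adds their gradients together is mixing versions, and that theorem does not apply to it.

\end{document}
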